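# A Sharp Threshold for Exact MRE Inference with Independent Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) asks for the partial instantiation of the target variables of a Bayesian network that has the largest generalized Bayes factor. The published exact algorithms search a space that is exponential in the number $n$ of targets. This paper shows that, for targets that are independent a priori, the need for such a search has a sharp threshold. The threshold lies in the certainty factor $(p(\mathbf x|\mathbf e)-p(\mathbf x))/(1-p(\mathbf x))$ of the best explanation $\mathbf x$. If this number is at least $1/2+\varepsilon$ for a fixed $\varepsilon>0$, a randomized algorithm finds an exact MRE with polynomially many calls to ordinary probabilistic inference. The degree of the polynomial does not depend on $\varepsilon$, and nothing is assumed about the treewidth, the target blankets, or the size of the explanation. If the number is promised to lie in any fixed interval below $1/2$, then $\Omega(2^n/n^{3/2})$ calls are necessary, and the problem is NP-hard on polytrees. Independence cannot be dropped: when targets may be dependent in pairs, the problem stays hard for certainty factors arbitrarily close to 1.

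## 1. Introduction

A diagnostic Bayesian network describes how diseases or component faults give rise to observations. Its user usually wants more than a list of posterior probabilities. The user wants a hypothesis that accounts for the observations and omits whatever is irrelevant to them. Most Relevant Explanation (MRE) provides one by maximizing the generalized Bayes factor (GBF) over all partial instantiations of a set of target variables (Yuan, Lim, & Lu, 2011b).

This paper concerns exact algorithms for MRE. Zhu and Yuan (2016) identified two sources of difficulty: each candidate must be scored by probabilistic inference, and there are exponentially many candidates. Their branch-and-bound algorithms prune the candidates with bounds computed on target blankets and solve benchmark problems with up to 25 targets, but they come with no polynomial guarantee. It is natural to ask when the second difficulty can be removed, so that exact MRE costs only polynomially more than inference.

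We answer this question for targets that are independent a priori, as the faults in standard circuit models and the diseases in two-layer medical networks are. The answer is stated in terms of the *certainty factor* of the best explanation, which is the fraction of the prior doubt about it that the evidence removes. If the certainty factor is at least $1/2+\varepsilon$, a randomized algorithm finds an exact MRE with $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial number of inference calls (Theorem 4). For fixed $\varepsilon$ this is polynomial time wherever inference takes polynomial time. It covers evidence nodes that are directly connected to many targets, a case that Zhu and Yuan left for future work.

We then show that the constant $1/2$ is optimal. In every interval of certainty factors below it, exponentially many calls are necessary, and MRE is NP-hard even on networks where inference is easy (Theorem 5). The independence assumption is needed as well (Theorem 6).

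The key idea is geometric. Plot the posterior probability of an explanation against the logarithm of its prior. Each level curve of GBF with value above 1 changes from concave to convex at certainty factor $1/2$. On the concave side, a tangent line bounds all nearby explanations, and the corresponding linear objective can be optimized by submodular minimization. The tangent is not a valid bound far from the optimum, so most of the work lies in removing enough targets to make it valid without removing any target of the MRE.

The rest of the paper proceeds as follows. Section 2 gives the background. Section 3 derives the tangent bound, and Section 4 shows how to repair an approximate set of candidate targets. Section 5 finds such a set and completes the algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Background

This section fixes the model of computation and reviews earlier work.

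### 2.1 Bayesian Networks and Inference Calls

We are given a Bayesian network with rational parameters, $n$ targets with at most $d$ states each, and evidence $\mathbf e$ on other variables with $p(\mathbf e)>0$. Any remaining variables are auxiliary. We write $P=p(\cdot)$ and $Q=p(\cdot|\mathbf e)$ for the prior and posterior distributions of the targets. The targets are *independent* if $P$ is a product distribution, which holds, for example, when they are root nodes. They may be arbitrarily dependent under $Q$.

An *inference call* takes a partial instantiation $\mathbf x$ of the targets and returns $P(\mathbf x)$ and $Q(\mathbf x)$. All these numbers have a common denominator of at most $2^B$, where $B$ is a known bound that is polynomial in the size of the network. A sample from $Q$ can be drawn with $nd$ calls by instantiating the targets in turn. We allow random choices with rational probabilities, which fair coins simulate with exponentially small error.

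### 2.2 Most Relevant Explanation

An *explanation* is a partial instantiation $\mathbf x$ of the targets with $0<P(\mathbf x)<1$.

**Definition 1** (Yuan et al., 2011b). *An MRE is an explanation that maximizes*

$$GBF(\mathbf x)=\frac{p(\mathbf e|\mathbf x)}{p(\mathbf e|\bar{\mathbf x})}=\frac{Q(\mathbf x)\,(1-P(\mathbf x))}{P(\mathbf x)\,(1-Q(\mathbf x))},$$

*where the value is $+\infty$ if $Q(\mathbf x)=1$.*

The *belief update ratio* is $r(\mathbf x)=Q(\mathbf x)/P(\mathbf x)$. If $r(\mathbf x)\ge1$ then $GBF(\mathbf x)\ge r(\mathbf x)$, and if $r(\mathbf x)<1$ then $GBF(\mathbf x)<1$. The next measure goes back to Shortliffe and Buchanan (1975).

**Definition 2.** *The certainty factor of an explanation is*

$$CF(\mathbf x)=\frac{Q(\mathbf x)-P(\mathbf x)}{1-P(\mathbf x)}=1-r(\bar{\mathbf x}).$$

Thus $CF(\mathbf x)>1/2$ says that the evidence more than halves the probability that $\mathbf x$ is false. For a rare hypothesis, $CF(\mathbf x)$ is close to the posterior probability.

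### 2.3 Existing Methods for Solving MRE

Yuan, Lim, and Littman (2011a) proved that MRE is NP-hard and proposed local search and Markov chain Monte Carlo methods. Zhu and Yuan (2015) proposed a beam search. These methods do not guarantee optimality. The closest earlier work is the exact method of Zhu and Yuan (2016), which bounds GBF by means of the belief update ratios of complete instantiations of target blankets. We use this connection in the opposite direction: the optimal GBF bounds every belief update ratio.

For the Most Probable Explanation problem, a solution with high probability is known to be easier to find (Bodlaender, van den Eijkhof, & van der Gaag, 2002). For MAP, a solution with posterior above $1/2$ can simply be read off the marginals. For MRE the marginals then reveal which states to use, but not which variables. Indeed, the hard instances of Theorem 5 have posteriors above $1/2$.

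### 2.4 Submodular Minimization and Sampling

A set function $f$ is *supermodular* if $f(S\cup S')+f(S\cap S')\ge f(S)+f(S')$ for all $S,S'$. Maximizing $f$ is the same as minimizing the submodular function $-f$. For a rational-valued $f$ on $n$ elements, this takes $\mathrm{poly}(n)$ evaluations and polynomial time (Schrijver, 2000; Iwata, Fleischer, & Fujishige, 2001). We combine this result with the parametric method of Eisner and Severance (1976). Supermodularity has also been used for a different explanation problem, global sufficient reasons for classifiers (Bassan, Huang, & Katz, 2026).

Section 5 draws a constant number of samples and guesses the information missing from them. This idea is borrowed from exhaustive sampling for dense optimization problems (Arora, Karger, & Karpinski, 1999).

## 3. An Upper Bound Based on a Tangent Line

We first describe the level curves of GBF. Given numbers $0<p^*<q^*<1$, define

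$$\rho=\frac{1-q^*}{1-p^*},\qquad t=\frac{q^*}{\rho\,p^*},\qquad h(a)=\frac1{1+\rho(e^a-1)}. \tag{1}$$

An explanation with prior $p^*$ and posterior $q^*$ has GBF $t>1$ and certainty factor $1-\rho$.

**Lemma 1.** *If $P(\mathbf x)=p^*e^{-a}$, then $GBF(\mathbf x)\le t$ if and only if $Q(\mathbf x)\le q^*h(a)$. The cases of equality coincide.*

*Proof.* At a fixed prior, $GBF=(1/P-1)/(1/Q-1)$ is strictly increasing in $Q$. It equals $t$ when

$$\frac1Q=1+\frac{e^a/p^*-1}{t}=\frac1{q^*}+\frac{e^a-1}{tp^*}=\frac1{q^*h(a)}.\qquad\square$$

The second derivative $h''(a)$ has the sign of $\rho e^a-(1-\rho)$. Hence $h$ is strictly concave near $0$ if $\rho<1/2$ and strictly convex near $0$ if $\rho>1/2$.

### 3.1 Search Space Formulation

Throughout Sections 3–5, we fix $0<\varepsilon<1/2$ and assume that **the targets are independent and some MRE $\mathbf x^*$ has $CF(\mathbf x^*)\ge1/2+\varepsilon$.**

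As preprocessing, discard the targets that are constant under $P$, and compute a most probable posterior state $\hat x_i$ of each remaining target $X_i$, $i\in[n]$. If $Q(X_i=\hat x_i)=1$ for some $i$, this singleton has infinite GBF and we return it. We may therefore assume that all scores are finite.

Let $p^*=P(\mathbf x^*)$ and $q^*=Q(\mathbf x^*)$, and define $\rho,t,h$ by Equation 1. These quantities are used only in the analysis. We have

$$0<\rho\le\tfrac12-\varepsilon,\qquad q^*\ge1-\rho>\tfrac12,\qquad \frac{1-q^*}{q^*}\le2\rho,\qquad tp^*=\frac{q^*}\rho. \tag{2}$$

For $S\subseteq[n]$, let $\mathbf x_S$ be the event that $X_i=\hat x_i$ for all $i\in S$, and let $q(S)=Q(\mathbf x_S)$. Since $q^*>1/2$, we have $\mathbf x^*=\mathbf x_{S^*}$ for some set $S^*$.

Target $i$ *deviates* if $X_i\ne\hat x_i$, and $D_i$ denotes this event. We use three weights:

$$\delta_i=P(D_i),\qquad u_i=-\ln(1-\delta_i),\qquad w_i=\frac{\delta_i}{1-\delta_i/2}=2\tanh\frac{u_i}2 .$$

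They satisfy

$$\delta_i\le w_i\le\min(2\delta_i,u_i),\qquad u_i\le\frac{\delta_i}{1-\delta_i}. \tag{3}$$

In particular, $u_i\le2w_i$ whenever $w_i\le1/2$. We write $u(S)=\sum_{i\in S}u_i$, and likewise for other weights. By independence, $P(\mathbf x_S)=e^{-u(S)}$.

The optimality of $\mathbf x^*$ enters the proofs through the following lemma.

**Lemma 2.** *(a) $Q(\mathcal C)\le tP(\mathcal C)$ for every event $\mathcal C$ on the targets.*

*(b) $q(S)\le q^*h\big(u(S)-u(S^*)\big)$ for every $S\subseteq[n]$.*

*Proof.* A complete instantiation $\mathbf m$ with positive prior has either $r(\mathbf m)<1<t$ or $r(\mathbf m)\le GBF(\mathbf m)\le t$. Summing over $\mathbf m\in\mathcal C$ gives (a). Part (b) is Lemma 1 if $S\neq\emptyset$. If $S=\emptyset$, the formula in the proof of Lemma 1 shows that both sides equal 1. $\square$

For supersets of $S^*$, part (b) is a form of the conditional Bayes factor criterion of Yuan et al. (2011b).

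### 3.2 The Tangent Bound

The tangent to $h$ at $0$ is $1-\rho a$. The next lemma gives a range in which it lies above $h$.

**Lemma 3.** *For all $a\le1/\rho-2$,*

$$h(a)\le1-\rho a-\frac{\rho\,|a|^3e^{-2|a|}}{12}.$$

*Proof.* Direct calculation gives $1-\rho a-h(a)=\rho\,h(a)\,G(a)$, where

$$G(a)=e^a-1-a-\rho\,a(e^a-1).$$

Since $h(a)\ge e^{-|a|}$, it suffices to show that $G(a)\ge|a|^3e^{-|a|}/12$. Note that $a(e^a-1)\ge0$.

If $a>0$, then $\rho\le1/(a+2)$, so

$$G(a)\ge\frac{2(e^a-1-a-a^2/2)}{a+2}\ge\frac{a^3}{3(a+2)}\ge\frac{a^3e^{-a}}{12}.$$

If $a=-b\le0$, then $\rho\le1/2$ gives $G(a)\ge\frac b2(1+e^{-b})-(1-e^{-b})$. The right side is the error of the trapezoid rule for $\int_0^be^{-s}ds$, which is at least $b^3e^{-b}/12$. $\square$

### 3.3 Compiling a Chain of Candidates

The weights $u_i$ are irrational, so the algorithm uses rational approximations with

$$u_i\le\tilde u_i\le u_i+\frac{2^{-5B}}{24n}.$$

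Since $u_i\ge\delta_i\ge2^{-B}$, we also have $\tilde u_i\le2u_i$.

**Lemma 4.** *Given $T\subseteq[n]$, one can compute a list $\mathrm{Chain}(T)$ of at most $n+1$ subsets of $T$ that contains, for every real $\lambda$, a maximizer of $f_\lambda(S)=q(S)+\lambda\tilde u(S)$ over $S\subseteq T$. This takes $\mathrm{poly}(n)$ inference calls and polynomial time.*

*Proof.* For each complete instantiation, the indicator that it satisfies $\mathbf x_S$ is supermodular in $S$. Hence $q$ and every $f_\lambda$ are supermodular.

Let $S$ and $S'$ be maximizers for $\lambda<\lambda'$. Then

$$0\ge f_{\lambda'}(S\cup S')-f_{\lambda'}(S')\ge f_\lambda(S)-f_\lambda(S\cap S')+(\lambda'-\lambda)\,\tilde u(S\setminus S'),$$

which forces $S\subseteq S'$.

View each set as a line in $\lambda$. Start with $\emptyset$ and $T$, which are optimal for very small and very large $\lambda$. Maximize $f_\lambda$ where the two lines cross. If a strictly better set appears, record it and recurse on both sides. Otherwise the two lines form the upper envelope on their interval. The recorded sets are optimal for distinct values of $\lambda$, so they are nested, and $O(n)$ maximizations suffice. $\square$

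**Theorem 1.** *Under the assumptions of Section 3.1, if $S^*\subseteq T$ and $u(T\setminus S^*)\le1/\rho-2$, then $\mathrm{Chain}(T)$ contains a set $S$ such that $\mathbf x_S$ is an MRE.*

*Proof.* Take $\lambda=\rho q^*$. For $S\subseteq T$, put $a=u(S)-u(S^*)\le1/\rho-2$ and

$$\Delta=\big(q^*+\lambda u(S^*)\big)-\big(q(S)+\lambda u(S)\big)=q^*(1-\rho a)-q(S).$$

If $a\ne0$, the common denominator gives $|a|\ge2^{-B}$ and $e^{|a|}\le2^B$. Lemmas 2(b) and 3 then give $\Delta\ge\lambda2^{-5B}/12$. If $a=0$ and $q(S)\ne q^*$, then $q(S)<q^*$ and $\Delta\ge2^{-B}$.

Replacing $u$ by $\tilde u$ changes $\Delta$ by at most $\lambda2^{-5B}/24$. Every maximizer of $f_\lambda$ therefore has the same prior and posterior as $\mathbf x^*$. $\square$

When the targets outside the MRE deviate rarely enough, we may take $T=[n]$, and Theorem 1 is already a deterministic algorithm. In general we must find a suitable $T$.

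## 4. Repairing an Approximate Candidate Set

Theorem 1 needs every member of $S^*$ to be in $T$, including members of exponentially small weight. This section shows that an approximation of $S^*$ is enough to build such a set.

### 4.1 Targets Inside and Outside the Explanation

We show that the value $\rho w_i$ nearly separates the members of $S^*$ from the other targets. For $i\in S^*$, let

$$s_i=Q(D_i\wedge\mathbf x_{S^*\setminus\{i\}})/q^*.$$

Thus $q^*s_i$ is the posterior probability that $i$ is the only deviating member of $S^*$.

**Lemma 5.** *We have $s_i\le\rho w_i$ for $i\in S^*$, and $\sum_{i\in S^*}s_i\le2\rho$. For every $F\subseteq S^*$, we have $q(S^*\setminus F)-q^*\le\rho q^*u(F)$.*

*Proof.* By Lemma 2(b), $s_i\le h(-u_i)-1=\rho\delta_i/(1-\rho\delta_i)\le\rho w_i$. The events defining the $s_i$ are disjoint from each other and from $\mathbf x^*$, so Equation 2 bounds their sum. The last claim follows from Lemmas 2(b) and 3 with $a=-u(F)$. $\square$

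Conversely, the targets outside $S^*$ that deviate about this rarely have small total weight. Define $\eta(\zeta)=10^{-4}\zeta^5$.

**Lemma 6.** *Let $0<\zeta\le\varepsilon$ and $\eta=\eta(\zeta)$. Let $\mathcal C$ be an event on the targets that implies $\mathbf x^*$ and has $Q(\mathcal C)\ge(1-\eta)q^*$. Let $A$ be disjoint from $S^*$, and suppose that*

$$Q(D_i\wedge\mathcal C)\le(\rho+\eta)\,q^*w_i\quad\text{for all }i\in A.$$

*Then $u(A)\le\zeta/\rho$.*

*Proof.* **Case 1: $\rho\le\zeta^2/100$.** For any instantiation $\mathbf z$ of the targets in $A$, Lemma 2(a) and independence give

$$Q(\mathbf z|\mathcal C)\le\frac{tp^*P(\mathbf z)}{(1-\eta)q^*}\le\frac2\rho P(\mathbf z).$$

So the relative entropy of $Q(\cdot|\mathcal C)$ with respect to $P$ on these targets is at most $\ln(2/\rho)$. Put $y_i=Q(D_i|\mathcal C)$. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals, and merging states does not increase it. Hence

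$$\sum_{i\in A}\Big(y_i\ln\frac{y_i}{\delta_i}+(1-y_i)\ln(1-y_i)+(1-y_i)u_i\Big)\le\ln\frac2\rho .$$

The hypothesis gives $y_i\le4(\rho+\eta)\delta_i\le\delta_i/10$. We have $(1-y)\ln(1-y)\ge-y$, and $z\ln z-z\ge-0.34$ for $0\le z\le0.1$. Each summand is thus at least $-0.34\,\delta_i+0.9\,u_i\ge u_i/2$. Therefore

$$u(A)\le2\ln(2/\rho)\le2\sqrt{2/\rho}\le\zeta/\rho.$$

**Case 2: $\rho>\zeta^2/100$.** Let $A'\subseteq A$, $a=u(A')$ and $\omega=2\tanh(a/2)$. A union bound gives

$$q(S^*\cup A')\ge q^*\big(1-\eta-(\rho+\eta)w(A')\big).$$

Since $e^a-1=\omega/(1-\omega/2)$ and $1/2-\rho\ge\zeta$, we also have

$$1-h(a)=\frac{\rho\omega}{1-(1/2-\rho)\omega}\ge\rho\omega+\rho\zeta\omega^2 .$$

Lemma 2(b) combines these two inequalities into

$$\rho\omega+\rho\zeta\omega^2\le\eta+(\rho+\eta)\,w(A'). \tag{4}$$

For $A'=\{i\}$ we have $\omega=w_i\le2$, so $\rho\zeta w_i^2\le3\eta$. Thus $w_i^2\le0.03\,\zeta^2$, and $u_i\le2w_i\le\zeta/2$ for every $i\in A$.

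Suppose that $u(A)>\zeta$. Then some $A'\subseteq A$ has $\zeta/2\le a\le\zeta$. For this set, $w(A')\le a$ and $\omega\ge a-a^3/12\ge0.97a$. Equation 4 gives

$$2\eta\ge\rho\,(\zeta\omega^2-a^3/12)\ge0.8\,\rho\zeta a^2\ge\zeta^5/500=20\eta,$$

a contradiction. So $u(A)\le\zeta\le\zeta/\rho$. $\square$

### 4.2 Recovering the Missing Targets

Set $\sigma=\eta(\varepsilon)/5$.

**Definition 3.** *A set $T_0\subseteq[n]$ is close if $u(S^*\setminus T_0)\le\sigma\rho$ and $u(T_0\setminus S^*)\le\sigma/\rho$.*

Algorithm 1 first shrinks a close set to one with high posterior probability. It then adds the targets that rarely deviate while the smaller set holds.

> **Algorithm 1** Repairing a Candidate Set
>
> **Input:** a set $T_0\subseteq[n]$. **Output:** a list of subsets of $[n]$.
>
> For each $S_0$ in $\mathrm{Chain}(T_0)$:
> 1. Sort the targets $i\notin S_0$ by increasing $Q(D_i\wedge\mathbf x_{S_0})/w_i$.
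> 2. For each prefix $H$ of this order, including the empty one, output all sets in $\mathrm{Chain}(S_0\cup H)$.

**Theorem 2.** *Under the assumptions of Section 3.1, if $T_0$ is close, then Algorithm 1 outputs a set $S$ such that $\mathbf x_S$ is an MRE.*

*Proof.* Let $\lambda=\rho q^*$, and let $S_0\in\mathrm{Chain}(T_0)$ maximize $f=f_{2\lambda}$ over the subsets of $T_0$. Put $I=S^*\cap T_0$ and $F=S^*\setminus S_0$.

We first bound $u(F)$. Supermodularity and $f(S_0\cup I)\le f(S_0)$ imply $f(S_0\cap I)\ge f(I)$. Since $S_0\cap I=S^*\setminus F$ and $q(I)\ge q^*$, Lemma 5 gives

$$2\lambda\big(u(F)-u(S^*\setminus T_0)\big)\le2\lambda\tilde u(I\setminus S_0)\le q(S^*\setminus F)-q(I)\le\lambda u(F).$$

Hence $u(F)\le2\sigma\rho$. Moreover, $f(S_0)\ge f(I)$ gives

$$q(S_0)\ge q^*-2\lambda\tilde u(S_0\setminus S^*)\ge(1-4\sigma)q^*. \tag{5}$$

Next let $i\in F$. In the event $D_i\wedge\mathbf x_{S_0}$, either $i$ is the only deviating member of $S^*$, or another member of $F$ also deviates. The first case has posterior probability at most $\rho q^*w_i$ by Lemma 5. By Lemma 2(a), the second has posterior probability at most

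$$t\sum_{j\in F\setminus\{i\}}P(\mathbf x_{S^*\setminus F})\,\delta_i\delta_j\le\frac{q^*}\rho\,e^{u(F)}\,\delta_i\,u(F)\le4\sigma q^*w_i .$$

It follows that $F$ is contained in

$$H=\{i\notin S_0:\ Q(D_i\wedge\mathbf x_{S_0})\le(\rho+4\sigma)q^*w_i\}.$$

This set is one of the prefixes tried by the algorithm, and $T=S_0\cup H$ contains $S^*$.

It remains to bound the excess weight of $T$. Let $\mathcal C=\mathbf x_{S^*\cup S_0}$. Equation 5 and a union bound over $F$ give

$$Q(\mathcal C)\ge q^*\big(1-4\sigma-w(F)\big)\ge(1-5\sigma)q^*.$$

Lemma 6 with $\zeta=\varepsilon$ yields $u(H\setminus S^*)\le\varepsilon/\rho$. Therefore

$$u(T\setminus S^*)\le\frac{\sigma+\varepsilon}\rho\le\frac{2\varepsilon}\rho\le\frac1\rho-2,$$

and Theorem 1 applies to $T$. $\square$

## 5. A Randomized Exact Algorithm

We now find a close set by sampling. The number of samples depends only on $\varepsilon$, so with probability bounded away from zero all of them satisfy $\mathbf x^*$.

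### 5.1 Screening the Targets

The screening step hides one group of targets in a sample and asks how likely each hidden target is to deviate, given the rest of the sample. Let $\kappa$ be the largest reciprocal of an integer with $\kappa\le\eta(\sigma/2)/6$, and set

$$J=\kappa^{-2},\qquad L=2\kappa^{-4},\qquad k=\kappa^{-7}.$$

All three are bounded by polynomials in $1/\varepsilon$.

> **Algorithm 2** Screening the Targets
>
> **Output:** a set $T_0\subseteq[n]$.
>
> 1. Assign each target independently and uniformly to one of the groups $G_1,\dots,G_J$.
> 2. Draw independent samples $\mathbf m^1,\dots,\mathbf m^k$ from $Q$. Let $\mathbf m^l_{-j}$ be the restriction of $\mathbf m^l$ to the targets outside $G_j$.
> 3. Choose $\theta$ uniformly among the multiples of $\kappa$ in $(0,1]$. For all $j\le J$ and $l\le k$, independently choose $c_{jl}$ uniformly among the multiples of $\kappa$ in $[1,20Jk]$.
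> 4. For each $j$ and $i\in G_j$, compute $Z_i=\frac1k\sum_l\min\{c_{jl}\,Q(D_i|\mathbf m^l_{-j}),\ Lw_i\}$.
> 5. Return $T_0=\{i: Z_i\le\theta w_i\}$.

**Theorem 3.** *Under the assumptions of Section 3.1, Algorithm 2 returns a close set with probability at least*

$$\pi=0.6\cdot2^{-k}\,\kappa\,\Big(\frac{\kappa}{20Jk}\Big)^{Jk}.$$

*Proof.* With probability at least $2^{-k}$, all samples satisfy $\mathbf x^*$. Condition on this event. The samples are then independent draws from $Q^*=Q(\cdot|\mathbf x^*)$, independent of the groups. Unless stated otherwise, expectations are over the samples, with the groups fixed.

For any function $\phi$ of the targets outside $G_j$, and $\mathbf m\sim Q^*$,

$$\mathbb E\,\frac{\phi(\mathbf m_{-j})}{Q(\mathbf x^*\wedge\mathbf m_{-j})}=\frac1{q^*}\sum_{\mathbf z:\ Q(\mathbf x^*\wedge\mathbf z)>0}\phi(\mathbf z). \tag{6}$$

**Step 1: the guesses.** Taking $\phi=Q$ in Equation 6 shows that $1/Q(\mathbf x^*|\mathbf m^l_{-j})$ has mean at most 2. With probability at least $0.9$, all $Jk$ of these numbers are at most $20Jk$.

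Call the guesses *correct* if each $c_{jl}$ is the corresponding number rounded up to a multiple of $\kappa$, and $\rho+3\kappa\le\theta\le\rho+4\kappa$. For $i\in G_j$, define

$$Y_i(\mathbf m)=\frac{Q(D_i\wedge\mathbf m_{-j})}{Q(\mathbf x^*\wedge\mathbf m_{-j})},\qquad \bar Z_i=\frac1k\sum_l\min\{Y_i(\mathbf m^l),Lw_i\}.$$

With correct guesses, $\bar Z_i\le Z_i\le(1+\kappa)\bar Z_i$. Since $(1+\kappa)(\rho+2\kappa)\le\rho+3\kappa$, we then have

$$S^*\setminus T_0\subseteq U:=\{i\in S^*:\bar Z_i>(\rho+2\kappa)w_i\},$$

$$T_0\setminus S^*\subseteq V:=\{i\notin S^*:\bar Z_i\le(\rho+4\kappa)w_i\}.$$

The sets $U$ and $V$ do not depend on the guesses.

**Step 2: the weight of $U$.** For $i\in S^*\cap G_j$, Equation 6 gives

$$\mathbb EY_i\le Q(D_i\wedge\mathbf x_{S^*\setminus G_j})/q^*=s_i+b_i.$$

Here $q^*b_i$ is the posterior probability that $i$ and at least one other member of $S^*$ deviate, and that all deviating members of $S^*$ lie in the group of $i$.

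Any $N\ge2$ given targets fall into a single group with probability $J^{1-N}$, and $NJ^{1-N}\le2/J$. Averaged over the groups, $\sum_ib_i$ is therefore at most $(2/J)(1-q^*)/q^*\le4\rho/J$. With probability at least $0.9$, the groups satisfy $\sum_ib_i\le40\rho/J\le\rho$. Fix such groups.

Since $s_i\le\rho w_i$, each $i\in U$ has $b_i>\kappa w_i$ or $\bar Z_i-\mathbb E\bar Z_i>\kappa w_i$. The targets of the first kind have total $w$-weight at most $40\rho/(J\kappa)=40\kappa\rho$.

Each term in $\bar Z_i$ lies in $[0,Lw_i]$, so $\mathrm{Var}\,\bar Z_i\le Lw_i(s_i+b_i)/k$. By Chebyshev's inequality and Lemma 5, the targets of the second kind have expected total $w$-weight at most

$$\frac L{k\kappa^2}\sum_{i\in S^*}(s_i+b_i)\le6\kappa\rho .$$

With probability at least $0.9$, their weight is at most $60\kappa\rho$. Then $w(U)\le100\kappa\rho\le\sigma\rho/2$, and Equation 3 gives $u(U)\le\sigma\rho$.

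**Step 3: a second moment bound.** For $i\in G_j\setminus S^*$, let

$$Y_i^*=Q^*(D_i|\mathbf m_{-j}),\qquad v_i=\mathbb E(Y_i^*-\delta_i)^2.$$

Then $Y_i^*\le Y_i$ and $\mathbb EY_i^*=Q^*(D_i)$.

Fix $\mathbf m_{-j}=\mathbf z$. On the targets in $G_j\setminus S^*$, let $g$ be the density of $Q^*(\cdot|\mathbf z)$ with respect to $P$. Lemma 2(a) and independence give $g\le tP(\mathbf x^*\wedge\mathbf z)/Q(\mathbf x^*\wedge\mathbf z)$. The functions $(\mathbf 1_{D_i}-\delta_i)/\sqrt{\delta_i(1-\delta_i)}$ are orthonormal under $P$, so Bessel's inequality gives

$$\sum_{i\in G_j\setminus S^*}\frac{(Y_i^*-\delta_i)^2}{\delta_i(1-\delta_i)}\le\mathbb E_P\,g^2\le\max g\le\frac{tP(\mathbf x^*\wedge\mathbf z)}{Q(\mathbf x^*\wedge\mathbf z)} .$$

By Equation 6, the right side has mean at most $tp^*/q^*=1/\rho$. Equation 3 gives $u_i/w_i^2\le1/(\delta_i(1-\delta_i))$. Summing over the groups, we obtain

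$$\sum_{i\notin S^*}u_i\,\frac{v_i}{w_i^2}\le\frac J\rho. \tag{7}$$

**Step 4: the weight of $V$.** Let $Z_i^*=\frac1k\sum_l\min\{Y_i^*(\mathbf m^l),Lw_i\}$, so that $Z_i^*\le\bar Z_i$. Truncation does not increase variance, so $\mathrm{Var}\,Z_i^*\le v_i/k$. For $y>Lw_i$ we have $y-Lw_i\le(y-\delta_i)^2/((L-1)w_i)$. Hence

$$\mathbb EZ_i^*\ge Q^*(D_i)-\frac{v_i}{(L-1)w_i}.$$

Each $i\in V$ therefore satisfies at least one of the following conditions.

- $Q^*(D_i)\le(\rho+6\kappa)w_i$. By Lemma 6 with $\zeta=\sigma/2$ and $\mathcal C=\mathbf x^*$, these targets have total $u$-weight at most $\sigma/(2\rho)$.
- $v_i/w_i^2>\kappa(L-1)$. By Equation 7, these have total $u$-weight at most $J/(\rho\kappa(L-1))\le\kappa/\rho$.
- $\mathbb EZ_i^*-Z_i^*>\kappa w_i$. By Chebyshev's inequality and Equation 7, these have expected total $u$-weight at most $J/(\rho k\kappa^2)=\kappa^3/\rho$.

With probability at least $0.9$, we get $u(V)\le(\sigma/2+\kappa+10\kappa^3)/\rho\le\sigma/\rho$.

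We have excluded four events of probability at most $0.1$ each. When none of them occurs, the guesses are correct with probability at least $\kappa(\kappa/(20Jk))^{Jk}$, and then $T_0$ is close. $\square$

### 5.2 The Complete Algorithm

> **Algorithm 3** Exact MRE Above the Threshold
>
> **Input:** inference access to the network, and $\varepsilon$. **Output:** an explanation.
>
> 1. Preprocess as in Section 3.1.
> 2. Repeat $\lceil5/\pi\rceil$ times: run Algorithm 2 and pass its result to Algorithm 1.
> 3. Among all nonempty sets $S$ that were output, return the $\mathbf x_S$ with the highest GBF.

**Theorem 4.** *Let $0<\varepsilon<1/2$. Suppose that the targets are independent and that some MRE has certainty factor at least $1/2+\varepsilon$. Then Algorithm 3 returns an MRE with probability at least $0.99$. It makes $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(n,d)$ inference calls and takes $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(n,d,B)$ additional time.*

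*Proof.* By Theorem 3, some repetition produces a close set, except with probability at most $e^{-5}<0.01$. By Theorem 2, an MRE is then among the candidates. Each repetition makes $O(k(nd+J))$ calls for screening and computes $O(n^2)$ chains. Finally, $1/\pi\le2^{\mathrm{poly}(1/\varepsilon)}$. $\square$

Inference takes polynomial time on networks of bounded treewidth (Lauritzen & Spiegelhalter, 1988). On two-layer noisy-OR networks with $s$ positive findings, it takes $2^s$ times polynomial time (Heckerman, 1989). This gives the following corollary.

**Corollary 1.** *For fixed $\varepsilon$, under the assumptions of Theorem 4, an exact MRE can be found in randomized polynomial time on networks of bounded treewidth. The same holds for two-layer noisy-OR networks with the diseases as targets and $O(\log n)$ positive findings, however many parents the findings have.*

## 6. Lower Bounds

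This section shows that neither assumption of Theorem 4 can be removed. Both proofs construct exponentially many tied MREs and then hide a hard problem in the tie-breaking.

### 6.1 Breaking Ties

We use $n=2m+1$ binary targets $X_0,\dots,X_{2m}$ and one binary evidence node. Let $\ell$ be the likelihood of the evidence as a function of the targets. For an $m$-element set $F\subseteq[2m]$, define two instantiations:

- $\mathbf x^F$ sets $X_0=1$ and $X_i=0$ for all $i\in[2m]\setminus F$.
- $\mathbf z^F$ extends $\mathbf x^F$ by setting $X_i=1$ for all $i\in F$.

**Definition 4.** *A tied model for a family $\mathcal F$ of $m$-element sets consists of a positive prior and a likelihood $\ell\le1/2$ with the following properties. The MREs are exactly the $\mathbf x^F$ with $F\in\mathcal F$, and they have finite GBF. Both $P(\mathbf x^F)$ and $P(\mathbf z^F)$ are constant on $\mathcal F$. All probabilities have a common denominator of $\mathrm{poly}(m)$ bits.*

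**Lemma 7.** *Given a tied model and $\psi:\mathcal F\to[0,1]$, increase $\ell(\mathbf z^F)$ by $\tau\psi(F)$ for every $F\in\mathcal F$. There is a choice $\tau=2^{-\mathrm{poly}(m)}$, independent of $\psi$, for which the MREs of the new model are exactly the $\mathbf x^F$ with $F$ maximizing $\psi$. Their certainty factors change by $o(1)$.*

*Proof.* In the tied model, $p(\mathbf e)$, the numbers $P(\mathbf x)$ and $1-Q(\mathbf x)$ for all explanations, and the gaps between distinct scores are at least $2^{-\mathrm{poly}(m)}$. The change moves $p(\mathbf e)$ and each $p(\mathbf x,\mathbf e)$ by at most $\tau$. For a small enough $\tau=2^{-\mathrm{poly}(m)}$, every new MRE is therefore an old one, and its certainty factor moves by $o(1)$.

The instantiation $\mathbf z^{F'}$ extends $\mathbf x^F$ only if $F'=F$. So $p(\mathbf x^F,\mathbf e)$, which was constant on $\mathcal F$, increases by exactly $\tau\psi(F)P(\mathbf z^F)$. The new scores of the $\mathbf x^F$ are thus ordered by $\psi$. $\square$

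**Lemma 8.** *A randomized algorithm that accesses the network only through inference calls, and finds an MRE with probability at least $2/3$ in every model produced by Lemma 7, needs $\Omega(|\mathcal F|/n)$ calls.*

*Proof.* Suppose that two players hold sets $\mathcal A,\mathcal B\subseteq\mathcal F$. Deciding with error at most $1/3$ whether these sets intersect requires $\Omega(|\mathcal F|)$ bits of communication, even with shared randomness (Kalyanasundaram & Schnitger, 1992).

The players simulate the algorithm for $\psi=(\mathbf 1_{\mathcal A}+\mathbf 1_{\mathcal B})/2$. They first exchange $|\mathcal A|$ and $|\mathcal B|$, which determine $p(\mathbf e)$. To answer a call $\mathbf x$, each player reports how many of their sets $F$ have $\mathbf z^F$ extending $\mathbf x$. This costs $O(n)$ bits. If the output $\mathbf x^F$ is an MRE, then $F\in\mathcal A\cap\mathcal B$ exactly when the sets intersect, and two more bits decide this. $\square$

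### 6.2 Certainty Factors Below One Half

**Theorem 5.** *Fix $0<c_1<c_2\le1/2$. Consider networks with $n$ independent binary targets in which every MRE has certainty factor in $(c_1,c_2)$.*

*(a) For odd $n$, a randomized algorithm with access only to inference calls needs $\Omega(2^n/n^{3/2})$ calls to find an MRE with probability $2/3$.*

*(b) Finding an MRE is NP-hard, even on polytrees whose auxiliary variables have polynomially many states.*

*Proof.* Choose a rational $\rho$ with $1-\rho\in(c_1,c_2)$, so that $1/2<\rho<1$. Put $p^*=1/2$ and $q^*=1-\rho/2$. Equation 1 then defines $h$ and gives $t=(2-\rho)/\rho$. Let $m$ be large, and set

$$\delta=m^{-2},\qquad u=-\ln(1-\delta),\qquad s=\frac{h(-u)-h(u)}2=(1+o(1))\rho\delta .$$

The number $s$ is rational.

The prior is the product distribution with $P(X_0=1)=\frac12(1-\delta)^{-m}$ and $P(X_i=1)=\delta$ for $i\ge1$. Writing $\mathbf y$ for the values of $X_1,\dots,X_{2m}$, define

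$$Q(1,\mathbf y)=\begin{cases}q^*(1-ms)&\text{if }\mathbf y=\mathbf 0,\\ q^*s&\text{if }\mathbf y\text{ has exactly one }1,\\ 0&\text{otherwise,}\end{cases}\qquad Q(0,\mathbf y)=\big(1-q^*(1+ms)\big)P(\mathbf y).$$

In these four cases the ratio $r=Q/P$ tends to $2-\rho$, $\rho(2-\rho)$, $0$ and $\rho$, respectively. The likelihood $\ell=r/4$ is at most $1/2$ and has posterior $Q$.

We check that this is a tied model for the family of all $m$-element sets. There are three kinds of explanations.

- **Case 1:** The explanation sets $X_0=0$, or sets $X_i=1$ for some $i\ge1$. All its completions have $r<1$, so its GBF is below 1.
- **Case 2:** It omits $X_0$ and sets $b\ge1$ other targets to 0. Uniformly in $b$, we have $1-P=(1+o(1))b\delta$ and $1-Q=(1+o(1))b\delta\rho(q^*+1/2)$. Its GBF tends to $1/(\rho(q^*+1/2))<1/\rho<t$.
- **Case 3:** It sets $X_0=1$ and $m+j$ other targets to 0, where $|j|\le m$. Its prior is $p^*e^{-ju}$ and its posterior is $q^*(1-js)$. Since $\rho>1/2$ and $mu\to0$, the sequence $g_j=h(ju)-1+js$ is strictly convex. It has $g_0=0$ and $g_1=g_{-1}$, so $g_j>0$ for all $j\ne0$. By Lemma 1, the GBF equals $t$ for $j=0$ and is smaller otherwise.

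The MREs are therefore exactly the $\mathbf x^F$, with certainty factor $1-\rho$. Since $\binom{2m}m=\Theta(2^n/\sqrt n)$, Lemmas 7 and 8 prove (a).

For (b), take a graph on $[2m]$ with at least one edge, and let $\psi(F)$ be the fraction of its edges that lie inside $F$. A maximizer of $\psi$ tells us whether the graph has a clique on half of its vertices, which is an NP-complete question.

We realize the perturbed likelihood by a chain of auxiliary variables, in the manner of Park and Darwiche (2004). A root $H_0$ selects a uniformly random edge. For $i\ge1$, the node $H_i$ is a deterministic child of $H_{i-1}$ and $X_i$. It stores the edge, the number of ones among $X_1,\dots,X_i$, and the number of those ones that are endpoints of the edge.

The evidence node is a child of $X_0$ and $H_{2m}$. The probability of its observed state is $\ell$, which depends only on $X_0$ and the number of ones. This probability is increased by $\tau$ when $X_0=1$, there are exactly $m$ ones, and both endpoints are among them. The network is a polytree of polynomial size, and summing out the chain gives the model of Lemma 7. $\square$

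### 6.3 Dependent Targets

**Theorem 6.** *Fix $c<1$. Consider networks with $n$ binary targets whose prior is a product over blocks of at most two targets, and in which every MRE has certainty factor above $c$. For odd $n$, a randomized algorithm with access only to inference calls needs $\Omega(2^{n/2}/n)$ calls to find an MRE with probability $2/3$. Finding an MRE is also NP-hard on such networks of treewidth at most 3 whose auxiliary variables have polynomially many states.*

*Proof.* Fix a rational $0<\beta\le1/2$ with $1-2\beta>c$. Let $m$ be large and $\delta=m^{-2}$. The blocks are $X_0$, with $P(X_0=1)=1/4$, and the pairs $(X_{2i-1},X_{2i})$. Each pair equals $(1,1)$ with probability $\delta$, equals each of $(0,1)$ and $(1,0)$ with probability $\delta^2$, and equals $(0,0)$ otherwise. Set

$$\ell=\begin{cases}1/2&\text{if }X_0=1\text{ and no pair equals }(1,1),\\ 0&\text{if }X_0=1\text{ and some pair equals }(1,1),\\ \beta/6&\text{if }X_0=0.\end{cases}$$

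Then $p(\mathbf e)\to(1+\beta)/8$ and $Q(X_0=0)\to\beta/(1+\beta)$, and $r\le4$ everywhere.

Let $\mathcal F$ consist of the $2^m$ sets with one member from each pair. For $F\in\mathcal F$, the explanation $\mathbf x^F$ has prior tending to $1/4$ and posterior tending to $1/(1+\beta)$. Its GBF tends to $3/\beta\ge6$, and its certainty factor tends to $1-4\beta/(3(1+\beta))>c$. We compare it with all explanations.

- **Case 1:** The explanation sets $X_0=0$. Then $r<1$.
- **Case 2:** It sets $X_i=1$ for some $i\ge1$. Then $Q\le4P=o(1)$, and its GBF is at most $4+o(1)$.
- **Case 3:** It omits $X_0$ and uses only zeros. Given $X_0=0$, the pairs follow their prior, so $1-Q\ge Q(X_0=0)(1-P)$. As $P\to1$, its GBF is at most $(1+o(1))(1+\beta)/\beta$.
- **Case 4:** It sets $X_0=1$ and otherwise uses only zeros. Then $r>1$. Adding a second zero to a pair multiplies $P$ and $Q$ by the same factor below 1, which lowers the GBF. Adding a first zero to a pair multiplies $P$ by $1-\delta-\delta^2$ and $Q$ by $1-\delta^2/(1-\delta)$. The prior log odds fall by at least $\delta$. The posterior log odds fall by $O(\delta^2/\beta)$, because $1-Q\ge Q(X_0=0)$. So this step raises the GBF.

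The MREs are therefore exactly the $\mathbf x^F$ with $F\in\mathcal F$. Lemmas 7 and 8 give the bound on the number of calls.

For NP-hardness, take an instance of MAX-CUT on $[m]$. Replace each edge $\{i,j\}$ by the two edges $\{2i-1,2j\}$ and $\{2i,2j-1\}$. The number of new edges inside $F\in\mathcal F$ is the size of the cut that $F$ encodes. Use the chain from Theorem 5, with each $H_i$ reading one pair and also recording whether some pair so far equals $(1,1)$. The moral graph has treewidth at most 3. $\square$

## 7. Discussions and Conclusions

The main result of this paper is a threshold for exact MRE inference with independent targets. Suppose that the best explanation is promised to have certainty factor at least a constant $c$. For every $c>1/2$, a randomized algorithm needs only polynomially many inference calls. For every $c<1/2$, exponentially many are necessary. The constant $1/2$ is the inflection point of the level curves of GBF. On one side of it a tangent bound leads to submodular minimization, and on the other side exponentially many explanations can tie.

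The algorithm has two limitations. First, its constant factor is far too large for practical use. We made no attempt to optimize it and report no experiments. The large constant comes only from screening. The chain and repair steps are deterministic and have no tunable parameters, so they could be applied to a candidate set produced by any heuristic. Second, the algorithm does not verify its promise. If every MRE has a low certainty factor, it still returns an explanation, but that explanation need not be optimal. Its score remains a valid initial lower bound for the branch-and-bound search of Zhu and Yuan (2016).

Three questions remain open: the complexity at $c=1/2$ exactly, the best possible dependence on $\varepsilon$, and whether screening can be made deterministic.
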